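\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\FB}{\tilde F^{BB}}
\allowdisplaybreaks

\title{Exact Law and Optimal Convergence Bounds for the Adjusted Bayesian Bootstrap CDF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian bootstrap is used in copula-based imputation to represent uncertainty about marginal distributions. Kim, Oh, Ko, Park and Lee (2025) bounded the probability that an adjusted Bayesian bootstrap draw deviates from a continuous true distribution function by more than $\delta$. Their bound is approximately $4e^{-n\delta^2/2}$, and their argument concerns the joint law of the data and the weights.

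We determine this probability exactly, for every $n$ and $\delta$. For every true distribution, continuous or not, it is at most $2e^{-n\delta^2}$. Whenever this bound is at most one, it can be replaced by the full Kolmogorov series $2\sum_{k\ge1}(-1)^{k-1}e^{-k^2n\delta^2}$, and by no smaller function of $n\delta^2$. We also prove a finite-sample bound in a Hellinger-type distance, which controls the latent Gaussian scores far into the tails. This bound identifies $n$ times the squared error as $\log\log n+\frac12\log\log\log n+O_P(1)$.
\end{abstract}

\section{Introduction}

When a large share of a data matrix is missing, each marginal distribution must be learned from few observations. Gaussian copula methods are exposed to the resulting error, because they pass each estimated cumulative distribution function (CDF) through the normal quantile function. A guarantee for such methods should therefore have accurate constants at moderate sample sizes, and it should remain informative in the tails.

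\citet{kim2025} proposed drawing the marginals of a Gaussian copula from the Bayesian bootstrap of \citet{rubin1981}, multiplied by $n/(n+1)$. Let $\FB$ be such a draw, based on $n\ge2$ observations from a continuous CDF $F$. The proof of their main result, Theorem~3.3, gives
\begin{equation}\label{eq:old}
\PP\Big(\sup_t|\FB(t)-F(t)|>\delta\Big)\le
4\exp\Big\{-\frac{n-1}{2}\Big(\delta-\frac{2n}{n^2-1}\Big)^2\Big\},
\qquad \delta>\frac{2n}{n^2-1}.
\end{equation}
Here $\PP$ refers to both the data and the weights; see Subsection~\ref{sub:bb}. The proof applies the Dvoretzky--Kiefer--Wolfowitz inequality of \citet{massart1990} separately to these two sources of randomness and adds the errors.

Other work on the Bayesian bootstrap includes the large-sample theory of \citet{lo1987} and the non-asymptotic Brownian couplings of \citet{ray2021}, which have unspecified universal constants. \citet{belomestny2023} obtained sharp deviation bounds for a single Dirichlet-weighted sum. \citet{maillard2026} proved concentration inequalities for suprema of exchangeably weighted bootstrap processes centered at the empirical measure. Closest to our setting, \citet{feng2025} established large deviation principles under the joint law of data and weights. These describe exponential rates as $n\to\infty$. For the ordinary empirical CDF, tail-sensitive inequalities are given by \citet{bartl2023} and \citet{reeve2024}. The iterated-logarithm behavior of its standardized supremum is due to \citet{eicker1979} and \citet{jaeschke1979}.

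In this paper, we compute the left side of \eqref{eq:old} exactly. We then show that its limit as $n\to\infty$ is a strict upper bound at every sample size and for every $F$, provided that $n\delta^2\ge\log2$. This covers all confidence levels of at least $13\%$, and it includes ordinal variables. Finally, we strengthen the uniform distance to a Hellinger-type distance. We obtain an explicit inequality whose implied rate is correct to second order.

Our starting point is that the graph of a Bayesian bootstrap draw against $F$ is a uniformly distributed staircase with a fixed number of turns. The reflection method for such paths is known. \citet{krattenthaler1993} counted lattice paths between two parallel lines by their turns, and Lemma~\ref{lem:strip} is a continuous counterpart of their formula. Its one-barrier case corresponds to the reflection formulas of \citet{cinque2020} for the telegraph process. We include a direct proof of the lemma. Our contributions are its application to the Bayesian bootstrap and the inequalities in Theorems~\ref{thm:opt} and~\ref{thm:hell}.

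Section~\ref{sec:pre} fixes notation and the meaning of the probabilities involved. Section~\ref{sec:main} states the results, Section~\ref{sec:num} compares them numerically with \eqref{eq:old}, and Section~\ref{sec:con} discusses their limits. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $n\ge1$, $a=n/(n+1)$ and $x_+=\max(x,0)$. For $m\in\ZZ$, put $e_m(x)=x^m/m!$ if $m\ge0$ and $x>0$, and $e_m(x)=0$ otherwise. For $\lambda>0$, let
\[
K(\lambda)=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2\lambda}.
\]
This is the probability that $2\sup_uB(u)^2>\lambda$ for a standard Brownian bridge $B$.

For $u,v\in[0,1]$, define
\[
H(u,v)=\big|\sqrt{v(1-u)}-\sqrt{u(1-v)}\big|.
\]
Then $1-H(u,v)^2=\{\sqrt{uv}+\sqrt{(1-u)(1-v)}\}^2$ is the squared Hellinger affinity of two Bernoulli laws. Write $u=\sin^2\phi$ and $v=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. We have $H=|\sin(\phi'-\phi)|$ and $v-u=\sin(\phi'-\phi)\sin(\phi'+\phi)$. Hence
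\begin{equation}\label{eq:Hfacts}
|v-u|\le H,\qquad |\sqrt v-\sqrt u|\le H,\qquad |v-u|\le 2H\sqrt{u(1-u)}+H^2 .
\end{equation}

\subsection{Gaussian Copula Model}

For continuous marginals $F_1,\dots,F_p$, the Gaussian copula model assumes that the scores $\Phi^{-1}(F_j(X_j))$ are jointly normal, where $\Phi$ is the standard normal CDF. The method of \citet{kim2025} replaces $F_j$ by a draw $\FB_j$ computed from the observed entries of column $j$. Our results concern these draws and do not use joint normality.

\subsection{Bayesian Bootstrap}\label{sub:bb}

Let $\bfX=(X_1,\dots,X_n)$ be an i.i.d.\ sample from $F$, and let $(w_1,\dots,w_n)\sim\mathrm{Dir}(1,\dots,1)$ be independent of it. Define
\begin{gather*}
\FB(t)=a\sum_{i=1}^nw_iI(X_i\le t),\\
C_n=\sup_{t\in\RR}|\FB(t)-F(t)|,\qquad H_n=\sup_{t\in\RR}H\big(F(t),\FB(t)\big).
\end{gather*}
Letting $t\to\infty$ shows that $H_n\ge C_n\ge1/(n+1)$. We write $\pi(\cdot\mid\bfX)$ for probability over the weights alone, so that $\PP(\cdot)=\EE\,\pi(\cdot\mid\bfX)$.

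\citet{kim2025} state \eqref{eq:old} with $\pi(\cdot\mid\bfX)$ in place of $\PP$. That version cannot hold almost surely. For $\delta<a$, the event $\max_iF(X_i)<a-\delta$ has positive probability, and on it $\pi(C_n>\delta\mid\bfX)=1$. Their proof bounds the expected posterior probability, which is the quantity we study. By Markov's inequality, a bound $\PP(E)\le\varepsilon$ gives $\pi(E\mid\bfX)\le\varepsilon/\eta$ with probability at least $1-\eta$ over the data.

We may write $X_i=F^{-1}(U_i)$ with $U_i$ i.i.d.\ uniform on $(0,1)$. Then
\begin{equation}\label{eq:red}
\FB(t)=aG(F(t)),\qquad G(u)=\sum_{i=1}^nw_iI(U_i\le u).
\end{equation}
Thus $C_n$ and $H_n$ are at most their values for the uniform distribution, with equality almost surely when $F$ is continuous.

\section{Convergence of the Adjusted Bayesian Bootstrap}\label{sec:main}

\subsection{Exact Distribution}

We first give the probability that $G$ stays between two parallel lines.

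\begin{lemma}\label{lem:strip}
Let $\alpha,\beta>0$, $h\ge(\alpha-\beta)_+$, $l\ge(\beta-\alpha)_+$ and $W=h+l>0$. Define the finite sums
\[
A_{j,m}(x,y)=\sum_{i\in\ZZ}\big\{e_{j-i}(x+iW)\,e_{m+i}(y-iW)-e_{j-i}(x+iW-l)\,e_{m+i}(y-iW+l)\big\}.
\]
Then
\begin{equation}\label{eq:strip}
\PP\big(-l\le\alpha G(u)-\beta u\le h\text{ for all }u\in[0,1]\big)
=\frac{A_{n,n-1}(\beta,\alpha)}{e_n(\beta)\,e_{n-1}(\alpha)}.
\end{equation}
In particular,
\begin{align}
\PP\Big(\sup_u\{\alpha G(u)-\beta u\}>h\Big)&=\frac\alpha\beta\Big(1-\frac h\alpha\Big)_+^n\Big(1+\frac h\beta\Big)^{n-1},\label{eq:up}\\
\PP\Big(\sup_u\{\beta u-\alpha G(u)\}>l\Big)&=\Big(1-\frac l\beta\Big)_+^n\Big(1+\frac l\alpha\Big)^{n-1}.\label{eq:down}
\end{align}
\end{lemma}

Since $\alpha$ is free, the factor $n/(n+1)$ needs no separate approximation.

\begin{theorem}[Exact law]\label{thm:exact}
If $F$ is continuous and $\delta\ge1/(n+1)$, then
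\[
\PP(C_n\le\delta)=\sum_{k\in\ZZ}(-1)^kt_k,\qquad
t_k=\frac{e_{n-\lceil k/2\rceil}(1+k\delta)\;e_{n-1+\lceil k/2\rceil}(a-k\delta)}{e_n(1)\,e_{n-1}(a)}.
\]
For arbitrary $F$, the sum is a lower bound for $\PP(C_n\le\delta)$.
\end{theorem}

Only terms with $|k|<1/\delta$ can be nonzero. For $\delta<1/(n+1)$ the probability is zero, so the theorem describes the whole distribution.

\subsection{Optimal Convergence Bound}

\begin{theorem}[Optimal convergence bound]\label{thm:opt}
Let $F$ be any CDF and let $n\ge1$.
\begin{enumerate}
\item[(a)] For $0<\delta<1$,
\[
\PP(C_n>\delta)\le\frac{2(1-\delta^2)^n}{1+\delta}\le2e^{-n\delta^2}.
\]
\item[(b)] For $\delta>0$ with $n\delta^2\ge\log2$,
\[
\PP(C_n>\delta)<K(n\delta^2)=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2n\delta^2}.
\]
\item[(c)] If $F$ is continuous, then $\PP(C_n>\delta)\ge(1-\delta^2)^n/(1+\delta)$ for $0<\delta<1$. Moreover, $\PP(nC_n^2>\lambda)\to K(\lambda)$ as $n\to\infty$, for each $\lambda>0$.
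\end{enumerate}
Consequently, $\sup_{n,F}\PP(nC_n^2>\lambda)=K(\lambda)$ for every $\lambda\ge\log2$.
\end{theorem}

Compared with \eqref{eq:old}, part (a) doubles the exponent and halves the prefactor. It also removes the shift in $\delta$ and the continuity assumption. By (c), its first bound is within a factor two of the truth for all $n$ and $\delta$ when $F$ is continuous. Part (b) applies exactly when $2e^{-n\delta^2}\le1$, and it is the best possible bound depending only on $n\delta^2$ in that range.

\subsection{Convergence in the Tails}

A bound on $C_n$ gives no control of the relative error where $F(t)$ or $1-F(t)$ is below $n^{-1/2}$. The distance $H_n$ does give such control, by \eqref{eq:Hfacts}.

\begin{theorem}[Hellinger-type bound]\label{thm:hell}
For every CDF $F$, every $n\ge1$ and every $0<s<1$,
\begin{equation}\label{eq:hell}
\PP(H_n>s)\le5\Big(1+2\sqrt n\,s\log\frac6s\Big)(1-s^2)^n .
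\end{equation}
If $F$ is continuous, then as $n\to\infty$,
\begin{equation}\label{eq:lil}
nH_n^2=\log\log n+\tfrac12\log\log\log n+O_P(1).
\end{equation}
\end{theorem}

The stronger distance thus has the same exponential factor as $C_n$. The upper half of \eqref{eq:lil} is deduced from \eqref{eq:hell}. Hence, at a fixed confidence level, \eqref{eq:hell} overestimates the quantile of $nH_n^2$ by only a bounded amount.

\subsection{Latent Variables and Missing Entries}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $0<s<1$ and $m(t)=\min\{F(t),1-F(t)\}$. Outside an event whose probability is bounded by \eqref{eq:hell},
\[
\big|\Phi^{-1}(\FB(t))-\Phi^{-1}(F(t))\big|\le\frac{5s}{\sqrt{m(t)}}
\quad\text{for all $t$ with }m(t)\ge25s^2 .
\]
\item[(b)] Suppose that the rows of an $n\times p$ data matrix, together with their missingness indicators, are i.i.d. Let $\kappa_j>0$ be the probability that entry $j$ is observed, and let $F_j^{\rm obs}$ be its CDF given that it is observed. Compute $\FB_j$ from the observed entries of column $j$, with $\FB_j=0$ if there are none. Then for $0<\delta<1$,
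\[
\PP\Big(\max_j\sup_t|\FB_j(t)-F_j^{\rm obs}(t)|>\delta\Big)\le2\sum_{j=1}^p(1-\kappa_j\delta^2)^n .
\]
\end{enumerate}
\end{corollary}

By (a), the latent scores are uniformly consistent on $\{t:m(t)\ge m_n\}$ whenever $nm_n/\log\log n\to\infty$. In (b), $F_j^{\rm obs}=F_j$ if the data are missing completely at random. If they are only missing at random, the two may differ.

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the formulas for $n=100$. No simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$\delta$ & Bound \eqref{eq:old} & $K(n\delta^2)$ & Exact value\\
\midrule
$0.1$ & $2.91$ & $0.699$ & $0.637$\\
$0.2$ & $0.805$ & $0.0366$ & $0.0274$\\
$0.3$ & $0.0825$ & $0.000247$ & $0.000117$\\
\bottomrule
\end{tabular}
\caption{$\PP(C_{100}>\delta)$ for continuous $F$, and two upper bounds.}
\label{tab}
\end{table}

To guarantee $\PP(C_n>0.05)\le0.05$, bound \eqref{eq:old} needs more than $3500$ observed entries. Theorem~\ref{thm:opt} shows that $1476$ suffice.

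\section{Conclusion}\label{sec:con}

We found the exact law of the uniform error of the adjusted Bayesian bootstrap, its optimal bound in terms of $n\delta^2$, and a tail-sensitive bound with the correct second-order rate. We have not proved Theorem~\ref{thm:opt}(b) for $1/(n+1)\le\delta<\sqrt{(\log 2)/n}$. In that range $K(n\delta^2)$ exceeds $0.87$, and Theorem~\ref{thm:exact} still gives the exact probability. Our results also do not correct the selection bias that can arise when data are missing at random, since that requires changing the marginal draws themselves.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:strip}}

\begin{proof}
Put $x_k=\beta U_{(k)}$, $y_k=\alpha G(U_{(k)})$ and $y_0=0$, so that $y_n=\alpha$. The weights are exchangeable and independent of the $U_i$. Hence $(x_1,\dots,x_n,y_1,\dots,y_{n-1})$ is uniform on
\[
\{0<x_1<\dots<x_n<\beta\}\times\{0<y_1<\dots<y_{n-1}<\alpha\},
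\]
a set of volume $e_n(\beta)e_{n-1}(\alpha)$. Let $S=\{(x,y)\in\RR^2:-l\le y-x\le h\}$. This strip contains $(0,0)$ and $(\beta,\alpha)$. The function $\alpha G(u)-\beta u$ decreases between jumps. So the event in \eqref{eq:strip} occurs exactly when all corners $(x_k,y_{k-1})$ and $(x_k,y_k)$, $1\le k\le n$, lie in $S$.

For $(x,y)\in S$, let $P_k(x,y)$ be the volume of the set of increasing staircases from the origin with $(x_k,y_k)=(x,y)$ and all earlier corners in $S$. Define $Q_k(x,y)$ in the same way with $(x_{k+1},y_k)=(x,y)$. On $S$ we have $P_1(x,y)=I(0<x\le l,\ y>0)$ and
\begin{equation}\label{eq:rec}
Q_k(x,y)=\int_{y-h}^xP_k(x',y)\,dx',\qquad
P_{k+1}(x,y)=\int_{x-l}^yQ_k(x,y')\,dy'.
\end{equation}
The volume of the event in \eqref{eq:strip} is $Q_n(\beta,\alpha)$. We show that $P_k=A_{k-1,k-1}$ and $Q_k=A_{k,k-1}$ on $S$.

First, $A_{0,0}(x,y)=e_0(x)e_0(y)-e_0(x-l)e_0(y+l)$. On $S$, $x>l$ implies $y>0$, so $A_{0,0}=P_1$ there. Next, for $k\ge1$,
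\begin{equation}\label{eq:bdry}
A_{k,k-1}(x,x+h)=0,\qquad A_{k,k}(x,x-l)=0.
\end{equation}
In the first sum, the first product with index $i$ cancels the second product with index $1-i$. In the second sum, it cancels the second product with index $-i$.

For $m\ge1$, the function $e_m$ is locally absolutely continuous with derivative $e_{m-1}$ almost everywhere. Therefore
\begin{equation}\label{eq:der}
\partial_xA_{k,k-1}=A_{k-1,k-1},\qquad \partial_yA_{k,k}=A_{k,k-1}
\end{equation}
along horizontal and vertical sections of $S$, respectively, provided that the terms containing $e_0$ in the differentiated variable are constant on those sections.

For the first identity, these terms have $i=k$. Their $y$-factors vanish unless $y>kW-l\ge h$. In that case $x\ge y-h>0$ on the whole section, and both $e_0$ factors equal one. For the second identity, they have $i=-k$. Their $x$-factors vanish unless $x>kW\ge l$. In that case $y\ge x-l>0$, and again both $e_0$ factors equal one.

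Induction using \eqref{eq:rec}--\eqref{eq:der} now proves \eqref{eq:strip}. If $l>\alpha+\beta$, the only nonzero products in $A_{n,n-1}(\beta,\alpha)$ are among the first with $i=0$ and the second with $i=1$. This gives \eqref{eq:up}. If $h>\alpha+\beta$, only $i=0$ contributes, which gives \eqref{eq:down}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Use \eqref{eq:red} and Lemma~\ref{lem:strip} with $\alpha=a$, $\beta=1$ and $h=l=\delta\ge1-a$. After normalization, the two products with index $i$ are $t_{2i}$ and $t_{2i-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}
By \eqref{eq:red}, we may take $F$ uniform. Put $\lambda=n\delta^2$ and $g_k=e^{-k^2\lambda}$. Let
\[
\gamma_m=\prod_{j=1}^m\frac{n-j}{n+j},
\]
so that $\gamma_0=1$, $\gamma_m=0$ for $m\ge n$, and $0\le\gamma_m\le a^m$. For $k\ge1$, write $x=k\delta$, $y=x/a$, $i=\lceil k/2\rceil$ and $m=\lfloor k/2\rfloor$. Then $t_0=1$ and
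\begin{equation}\label{eq:terms}
t_k=\gamma_{i-1}a^i(1-y)_+^{n-1+i}(1+x)^{n-i},\qquad
t_{-k}=\gamma_ma^{-m}(1-x)_+^{n+m}(1+y)^{n-1-m}.
\end{equation}
Both terms vanish if $x\ge1$. For $x<1$, Bernoulli's inequality gives $1\pm y\le(1\pm x)^{1/a}$. Since $n/a=n+1$ and $(n-1)/a\le n$,
\[
t_k\le(1-y)_+^n(1+x)^{n-1}\le(1-x)^{n+1}(1+x)^{n-1},\qquad
t_{-k}\le(1-x)^n(1+y)^{n-1}\le(1-x^2)^n.
\]
Adding these gives, for all $k\ge1$,
\begin{equation}\label{eq:pair}
t_k+t_{-k}\le\frac{2(1-x^2)_+^n}{1+x}\le\frac{2g_k}{1+k\delta}.
\end{equation}

\medskip\noindent\emph{Part (a).}
If $\delta\ge1/(n+1)$, then by \eqref{eq:up} and \eqref{eq:down} the two one-sided crossing probabilities are $t_1$ and $t_{-1}$. The claim follows from \eqref{eq:pair}. For smaller $\delta$, note that $2(1-\delta^2)^n/(1+\delta)$ is decreasing in $\delta$. At $\delta=1/(n+1)$ it is at least $2a\{1-(n-1)/(n+1)^2\}$. This equals $1$ for $n=1$ and is at least $\frac43\cdot\frac78>1$ for $n\ge2$, so the claim is trivial there.

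\medskip\noindent\emph{Part (b).}
The condition $\lambda\ge\log2$ implies $\delta\ge1/(n+1)$. Put $d_k=2g_k-t_k-t_{-k}$. By \eqref{eq:pair}, $0\le d_k\le2g_k$ and $d_1\ge2\delta g_1/(1+\delta)$. Theorem~\ref{thm:exact} gives
\[
K(\lambda)-\PP(C_n>\delta)=\sum_{k\ge1}(-1)^{k-1}d_k\ge d_1-\sum_{k=2,4,\dots}d_k .
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_{k=2,4,\dots}\frac{d_k}{g_1}<\frac{2\delta}{1+\delta}.
\end{equation}
If $\delta>0.15$, the left side is at most $2\sum_{k=2,4,\dots}2^{1-k^2}<0.252$, and the right side exceeds $0.26$.

Now let $\delta\le0.15$. Then $n=\lambda/\delta^2\ge31$ and $1/a\le32/31$. We claim that
\begin{equation}\label{eq:even}
d_k\le1.05\,\lambda k^4\delta\,g_k\qquad\text{for even }k\ge2.
\end{equation}
If $k\delta>0.3$, then $k\ge4$ and the right side exceeds $2g_k$. So assume $k=2i$ and $x=k\delta\le0.3$. Then $y<0.31$ and $i/n=x\delta/(2\lambda)<0.04$, and $t_k,t_{-k}>0$. Define $L=-\log(t_kt_{-k}/g_k^2)$. The arithmetic--geometric mean inequality gives
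\[
t_k+t_{-k}\ge2g_ke^{-L/2}\ge g_k(2-L),
\]
so $d_k\le Lg_k$. By \eqref{eq:terms}, $L=L_1+L_2+L_3$, where
\begin{align*}
L_1&=-\log(\gamma_{i-1}\gamma_i),\\
L_2&=-(n-1)\log(1-y^2)-n\log(1-x^2)-2nx^2,\\
L_3&=i\log\frac{1+x}{1-x}+i\log\frac{1+y}{1-y}.
\end{align*}
For $0\le z\le0.31$, comparison with geometric series yields
\[
\log\frac{1+z}{1-z}\le2z+\frac{2z^3}{3(1-z^2)}\le2.1z,\qquad
-\log(1-z^2)\le z^2+\frac{z^4}{2(1-z^2)}\le z^2+0.56z^4 .
\]
We also have $(n-1)y^2\le(n+1)x^2$ and $(n-1)y^4\le nx^4/a^3\le1.1nx^4$. Therefore
\[
L_1\le\frac{2.1\,i^2}{n}=\frac{2.1x^2}{4\lambda}\le0.76x^2,\qquad
L_2\le x^2+1.18nx^4,\qquad
L_3\le2.1\,i(x+y)\le2.14kx .
\]
Using $\delta\le0.15$ and then $\lambda k^2\ge4\log2$, we obtain
\[
L\le2.14k^2\delta+1.76k^2\delta^2+1.18\lambda k^4\delta^2
\le2.404k^2\delta+0.177\lambda k^4\delta\le1.05\lambda k^4\delta .
\]
This proves \eqref{eq:even}. For $k\ge2$, the function $\lambda e^{-(k^2-1)\lambda}$ decreases on $[\log2,\infty)$. Hence
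\[
\sum_{k=2,4,\dots}\frac{d_k}{g_1}
\le1.05\,\delta\,(\log2)\sum_{k=2,4,\dots}k^42^{1-k^2}
\le1.05\cdot2.01\,(\log2)\,\delta<1.5\,\delta<\frac{2\delta}{1+\delta},
\]
which is \eqref{eq:goal}.

\medskip\noindent\emph{Part (c).}
If $\delta<1/(n+1)$, then $\PP(C_n>\delta)=1$. Otherwise,
\[
\PP(C_n>\delta)\ge t_{-1}=(1-\delta)^n(1+\delta/a)^{n-1}\ge\frac{(1-\delta^2)^n}{1+\delta}.
\]
Finally, fix $\lambda>0$ and take $\delta=\sqrt{\lambda/n}$. By \eqref{eq:terms}, $t_{\pm k}\to e^{-k^2\lambda}$ for each $k\ge1$. Dominated convergence in Theorem~\ref{thm:exact}, justified by \eqref{eq:pair}, gives the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hell}}

\begin{proof}
Again take $F$ uniform. We construct a small family of strips whose intersection lies in $\{H\le s\}$, and bound the probability of leaving each strip. Put
\[
r=(1-s^2)\Big(1+\frac1{2n}\Big).
\]
If $r>a$, then $(1-s^2)^n>e^{-3/2}>1/5$ and \eqref{eq:hell} is trivial. Assume $r\le a$.

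\medskip\noindent\emph{Step 1: one strip.}
For $b>0$, let $f_b(z)=(1-z)(1+z/b)$ and $\rho_b(u,v)=f_b(v-bu)$. The concave quadratic $f_b$ equals $1$ at $0$ and $1-b$, and it vanishes at $-b$ and $1$. So $\{f_b\ge r\}=[-l,h]$, where $(1-b)_+<h<1$ and $(b-1)_+<l<b$. Since $aG\le G$, formula \eqref{eq:up} with $\alpha=1$ and $\beta=b$ gives
\[
\PP\Big(\sup_u\{aG(u)-bu\}>h\Big)\le\frac{f_b(h)^n}{b+h}\le r^n .
\]
From $f_b(-l)=r$ we get $b-l=rb/(1+l)<r\le a$. Thus \eqref{eq:down} applies with $\alpha=a$ and $\beta=b$. With Bernoulli's inequality and $(n-1)/a\le n$, it gives
\[
\PP\Big(\sup_u\{bu-aG(u)\}>l\Big)=\Big(1-\frac lb\Big)^n\Big(1+\frac la\Big)^{n-1}\le f_b(-l)^n=r^n .
\]
Therefore
\begin{equation}\label{eq:one}
\PP\big(\rho_b(u,aG(u))<r\text{ for some }u\in[0,1]\big)\le2r^n .
\end{equation}

\medskip\noindent\emph{Step 2: the level set of $H$.}
Let $(u,v)\in(0,1)^2$ satisfy $H(u,v)=s$. Put $\xi=\sqrt{u(1-u)}$ and $\zeta=\sqrt{v(1-v)}$, and write $\zeta/\xi=e^{2\sigma}$ and $b=e^{2\sigma_0}$. Expanding the product gives
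\[
\rho_b(u,v)=uv+(1-u)(1-v)+b\xi^2+\zeta^2/b=1-s^2+4\xi\zeta\sinh^2(\sigma-\sigma_0).
\]
With the angles of Section~\ref{sec:pre}, we have $(\zeta-\xi)^2=s^2\cos^2(\phi+\phi')$ and $4\xi\zeta=\sin^2(\phi+\phi')-s^2$. Also $(\zeta-\xi)^2=4\xi\zeta\sinh^2\sigma$. Hence $4\xi\zeta(\sinh^2\sigma+s^2)=s^2(1-s^2)$, and
\begin{equation}\label{eq:rho}
\rho_b(u,v)=(1-s^2)\Big\{1+s^2\,\frac{\sinh^2(\sigma-\sigma_0)}{\sinh^2\sigma+s^2}\Big\}.
\end{equation}

\medskip\noindent\emph{Step 3: choice of slopes.}
Let $\psi(\sigma)=\int_0^\sigma(\sinh^2\tau+s^2)^{-1/2}d\tau$, an odd increasing function. Substitute $z=\sinh\tau$ and use the symmetry $z\mapsto s/z$ to obtain
\[
\psi(\infty)=2\int_0^{\sqrt s}\frac{dz}{\sqrt{(z^2+s^2)(1+z^2)}}
\le2\int_0^{\sqrt s}\frac{dz}{\sqrt{z^2+s^2}}
=\log\frac{(1+\sqrt{1+s})^2}{s}\le\log\frac6s .
\]
For $0\le\tau\le\sigma$, the addition formula gives $\sinh\sigma\ge\sinh\tau\cosh(\sigma-\tau)+\sinh(\sigma-\tau)$. Squaring and using $s\le1$, we get
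\[
\sinh^2\sigma+s^2\ge(\sinh^2\tau+s^2)\cosh^2(\sigma-\tau).
\]
Consequently, for $0\le\sigma_0\le\sigma$,
\begin{equation}\label{eq:net}
\frac{\sinh(\sigma-\sigma_0)}{\sqrt{\sinh^2\sigma+s^2}}
=\int_{\sigma_0}^\sigma\frac{\cosh(\sigma-\tau)}{\sqrt{\sinh^2\sigma+s^2}}\,d\tau
\le\psi(\sigma)-\psi(\sigma_0).
\end{equation}
Set $\varepsilon=1/(s\sqrt{2n})$ and $\mathcal B=\{e^{2\sigma_0}:\psi(\sigma_0)\in\varepsilon\ZZ\}$. Then
\[
|\mathcal B|\le1+2\sqrt{2n}\,s\log(6/s).
\]
For any $\sigma\in\RR$, choose $\sigma_0$ by rounding $\psi(\sigma)$ toward zero to a multiple of $\varepsilon$. By \eqref{eq:net} and symmetry, the fraction in \eqref{eq:rho} is then less than $\varepsilon^2$. So every point of $(0,1)^2$ with $H=s$ has $\rho_b<r$ for some $b\in\mathcal B$.

The set $D=\{(u,v)\in[0,1]^2:\rho_b(u,v)\ge r\text{ for all }b\in\mathcal B\}$ is convex. It contains $(\frac12,\frac12)$, where $H=0$. If it contained a point with $H>s$, the segment joining the two points would contain a point of $D\cap(0,1)^2$ with $H=s$. We have just excluded this, so $H\le s$ on $D$. By \eqref{eq:one},
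\[
\PP(H_n>s)\le2|\mathcal B|r^n\le2\sqrt e\,\Big(1+2\sqrt{2n}\,s\log\frac6s\Big)(1-s^2)^n .
\]
Since $2\sqrt{2e}<5$, this proves \eqref{eq:hell}.

\medskip\noindent\emph{Step 4: the rate.}
Put $\ell_n=\log\log n+\frac12\log\log\log n$. Taking $ns^2=\ell_n+z$ in \eqref{eq:hell} gives
\[
\limsup_{n\to\infty}\PP(nH_n^2>\ell_n+z)\le5e^{-z},
\]
which is the upper half of \eqref{eq:lil}.

For the lower half we use the theorem of \citet{darling1956}. Let $Z_1,Z_2,\dots$ be i.i.d.\ with mean zero, variance one and finite third absolute moment, and let $M_N=\max_{k\le N}k^{-1/2}\sum_{j\le k}Z_j$. Their theorem states that
\[
\sqrt{2\log\log N}\,M_N-2\log\log N-\tfrac12\log\log\log N
\]
converges in distribution. In particular, $M_N\to\infty$ in probability and $M_N^2/2=\ell_N+O_P(1)$.

Let $S_k$ and $S_k'$ be the partial sums of two independent sequences of standard exponential variables. Jointly in $k\le n$, we may represent $U_{(k)}=S_k/S_{n+1}$ and $G(U_{(k)})=S_k'/S_n'$. Put $N=\lfloor\sqrt n\rfloor$. Both $n/S_{n+1}$ and $na/S_n'$ equal $1+O_P(n^{-1/2})$. Hence \eqref{eq:Hfacts} gives
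\[
\sqrt n\,H_n\ge\max_{k\le N}\frac{S_k'-S_k}{\sqrt{S_k'}+\sqrt{S_k}}-O_P(n^{-1/4}).
\]
Apply the Darling--Erd\H os theorem to $M_N=\max_{k\le N}(S_k'-S_k)/\sqrt{2k}$ and to $M_{\lfloor\log n\rfloor}$. It follows that, with probability tending to one, $M_N$ is attained at some $k>\log n$. By the law of the iterated logarithm,
\[
\sqrt{S_k'}+\sqrt{S_k}=2\sqrt k\,\{1+O_P((\log n)^{-1/3})\}\quad\text{uniformly in }k>\log n.
\]
Therefore $nH_n^2\ge M_N^2/2-o_P(1)=\ell_N+O_P(1)$. Since $\ell_N=\ell_n+O(1)$, this proves \eqref{eq:lil}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
(a) Suppose that $H_n\le s$ and $m=m(t)\ge25s^2$. By \eqref{eq:Hfacts},
\[
|\FB(t)-F(t)|\le2s\sqrt m+s^2\le2.2s\sqrt m\le0.44m .
\]
The function $\Phi'\circ\Phi^{-1}$ is concave, tends to zero at $0$ and $1$, and equals $(2\pi)^{-1/2}$ at $1/2$. Thus $(\Phi^{-1})'(z)\le\sqrt{\pi/2}/\min(z,1-z)$. By the mean value theorem, the difference of the scores is at most $\sqrt{\pi/2}\cdot2.2s\sqrt m/(0.56m)<5s/\sqrt m$.

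(b) The number $N_j$ of observed entries in column $j$ is $\mathrm{Bin}(n,\kappa_j)$. Given the indicators of that column, these entries are i.i.d.\ from $F_j^{\rm obs}$. By Theorem~\ref{thm:opt}(a), the conditional probability of an error above $\delta$ is at most $2(1-\delta^2)^{N_j}$, and this is trivially true when $N_j=0$. Now use $\EE(1-\delta^2)^{N_j}=(1-\kappa_j\delta^2)^n$ and sum over $j$.
\end{proof}

\end{document}
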